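# The Price of Interpolation in Experimental Design for Linear Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear functional of an unknown element of a reproducing kernel Hilbert space can be estimated by averaging repeated noisy queries and interpolating the averages. We study how far a choice of design can improve this estimator, in worst-case mean squared error over the unit ball with standard Gaussian noise and kernels bounded by one. For a scalar functional, the best fractional design is within a factor $2.22\ldots$ of every sequential design and every estimator, and this constant is sharp. For vector-valued functionals of unrestricted dimension, interpolation can square the query complexity of the best linear estimator, and is never worse than that up to constant factors. Our main lower bound concerns designs that add one site at a time. For each fixed $p\ge 12$, we construct a kernel on $3n$ points and $p$ integrals for which every ordering of the points inflates the variance, at some stage, by $n^{1-4/\sqrt p+2/p-o(1)}$. As a consequence, there are a kernel and twelve integrals for which no query sequence gives interpolation the $O(1/T)$ risk that ridge regression attains.

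## 1 Introduction

Experimental design chooses where to measure so that a limited budget gives an accurate estimate. Mutný and Krause (2022) study this problem when the target is a linear functional on a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with real kernel $\kappa$. A query at $x\in\mathcal X$ returns

$$y=\theta^\top\Phi(x)+\epsilon, \tag{1}$$

and the goal is to estimate $C\theta$ for a known bounded linear map $C:\mathcal H\to\mathbb R^p$. Throughout, $\|\theta\|\le1$, $\|\Phi(x)\|\le1$, and the errors are independent standard Gaussians.

They analyze two estimators. Ridge regression balances bias and variance through a penalty. The *interpolation estimator* has no penalty and leaves this balance to the design: the set of distinct sites determines the bias, and repeated queries reduce the variance. We ask how much is lost in this way when both the sites and the repetitions are chosen optimally.

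**Incremental Designs.** Greedy algorithms and experiments with an open horizon add one query at a time. Mutný and Krause (2022, Appendix C.1) observe that their greedy rule can fail with interpolation, because a new site may increase the variance. We show that for some kernels and a fixed number of functionals, every rule fails. This includes rules that plan the whole sequence in advance.

**Contributions.** **A)** For $p=1$ and fractional allocations, we find the exact worst-case ratio between optimally designed interpolation and the sequential minimax risk (Theorem 1). **B)** For unrestricted $p$, we show that the worst-case overhead in queries, at a constant-factor loss in risk, is of the order of the effective dimension (Theorem 2 and Proposition 3). **C)** For large $p$, we construct problems where interpolation loses to ridge regression on every design, by a factor of order $p$ or by a power of the budget (Theorem 4). **D)** For every fixed $p\ge12$, we construct problems where every incremental design suffers a loss polynomial in the number of sites, with an exponent that tends to one as $p$ grows (Theorem 5).

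## 2 Background and Related Work

**Linear Estimators and Minimax Risk.** The link between optimal allocations and $\ell_1$ norms of weights goes back to Elfving (1952). Sagnol and Pauwels (2019) extend it to Bayesian $A$-optimality. For a scalar functional and a given design, Donoho (1994) shows that the best affine estimator is nearly minimax. The constant $2.22$ appears in Donoho, Liu and MacGibbon (1990) as the price of truncation in diagonal Gaussian models. Theorem 1 shows that it also governs interpolation with arbitrarily correlated features. Our proof uses sign-constrained least-squares refitting, which is known from the Lasso literature (Brinkmann et al., 2017; Chzhen et al., 2019).

**Stability of Interpolation Weights.** For integrals, the interpolation estimator is Bayesian quadrature. Karvonen et al. (2019) control the signs or magnitudes of its weights for univariate totally positive kernels and for Sobolev kernels. For general kernels, Hayakawa et al. (2022) and Hayakawa (2026) obtain stability by constraining the weights to be convex. Here the weights must be those of interpolation, and only the design is free.

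**Determinantal Sampling.** Belhadji et al. (2020) bound the noiseless interpolation error under volume sampling. Mutný et al. (2020) and Fanuel et al. (2021) show that determinantal sampling acts like ridge regularization in expectation. Our upper bounds for general $p$ build on these identities. The integrality gaps of Nikolov et al. (2019) for $A$-optimal design arise from a small number of runs, whereas our lower bounds allow arbitrary fractional allocations.

**Nested Nodes.** On randomly drawn data, the variance of least squares peaks at the interpolation threshold (Hastie et al., 2022), and the risk of interpolators has heavy upper tails (Zhu and Lu, 2026). We need a lower-tail estimate strong enough to cover every ordering of the data. Theorem 5 is similar in spirit to the lower bound of Beck (1991) for sequences of polynomial zeros on the circle, although the proof is different. For one integral, Carathéodory elimination yields stable nested rules (van den Bos et al., 2017). We use that idea for the scalar part of Theorem 5.

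## 3 Estimation and Risk

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

A *design* with budget $T$ consists of a finite set $S\subseteq\mathcal X$ and an allocation $\eta_x>0$ with $\sum_{x\in S}\eta_x\le T$. The averaged response $\bar y_x$ has variance $1/\eta_x$. As in the convex relaxation of Mutný and Krause, allocations may be fractional unless we say otherwise. Our lower bounds therefore also cover integer designs.

### 3.1 Estimators

For weights $w_x\in\mathbb R^p$, put $Q_w=\sum_xw_x\Phi(x)^\top$ and $\|w\|_1=\sum_x|w_x|$. The linear estimator $\sum_xw_x\bar y_x$ has *risk*

$$\sup_{\|\theta\|\le1}\mathbb E\Big|\sum_xw_x\bar y_x-C\theta\Big|^2=\|C-Q_w\|^2+\sum_x\frac{|w_x|^2}{\eta_x}. \tag{2}$$

By Cauchy–Schwarz, the infimum of the last term over allocations is $\|w\|_1^2/T$.

**Interpolation.** Call $S$ *admissible* if its kernel matrix $K_S$ is invertible. The empty set is admissible and gives the estimate zero. Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{\Phi(x):x\in S\}$. Let $\ell_x$ be the element of this span that equals one at $x$ and zero on the rest of $S$. Interpolation uses the weights $w^S_x=C\ell_x$, for which $Q_{w^S}=CP_S$. Its *variance factor* is

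$$\Lambda(S)=\|w^S\|_1^2 .$$

Thus $\Lambda(S)/T$ is the best value of the $A$-criterion $\operatorname{Tr}\mathbf W_\dagger^{-1}$ of Mutný and Krause on the support $S$.

**Regularized Regression.** The ridge weights minimize (2) with the operator norm replaced by the Frobenius norm. For every $w$, a suitable allocation therefore gives ridge regression a risk of at most

$$\|C-Q_w\|_F^2+\|w\|_1^2/T. \tag{3}$$

We call $C$ an *integral* if $C=Q_w$ for some finitely or countably supported $w$ with $\|w\|_1\le1$. For integrals, the infimum of (3) is at most $1/T$.

### 3.2 Design objectives

The best risk of interpolation is

$$R_\dagger(T)=\inf_{S\text{ admissible}}\Big\{\|C(I-P_S)\|^2+\Lambda(S)/T\Big\}.$$

We compare it with three benchmarks:

- $R_{\rm ridge}(T)$, the best risk of ridge regression over designs;
- $R_{\rm lin}(T)$, the best risk over designs and linear estimators;
- $R_\star(T)$, the minimax risk over all estimators and all sequential, possibly randomized, rules that make $T$ queries.

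## 4 Fixed Designs and their Risk

### 4.1 One functional

For a scalar target, a good design leaves little room for improvement. Let $Z\sim\mathcal N(0,1)$ and

$$c_\star=1/\mathbb E[\operatorname{sech}^2(1+Z)]=2.22\ldots$$

**Theorem 1 (Scalar functionals).** *Let $p=1$. For every kernel, functional and integer $T\ge1$,*

$$R_\dagger(T)\le2R_{\rm lin}(T),\qquad R_\dagger(T)\le c_\star R_\star(T).$$

*For each $T$, there is a problem with nonzero risk that attains both bounds. With integer allocations and $2T$ queries, the best risk of interpolation is at most $4c_\star R_\star(T)$.*

The proof is in Appendix A.1. It solves an $\ell_1$-penalized approximation problem and then projects $C$ onto the cone generated by the signed active features. The projection is an interpolation rule on its own support, and the dual solution controls its weights.

### 4.2 Several functionals

Vector weights have no signs, so the cone argument is unavailable. A general bound holds in terms of the *effective dimension*

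$$d_T=\sup_\eta\operatorname{Tr}\big(M_\eta(I+M_\eta)^{-1}\big)\le\min\{T,\dim\mathcal H\},\qquad M_\eta=\sum_x\eta_x\Phi(x)\Phi(x)^\top,$$

where the supremum is over designs with budget $T$.

**Theorem 2 (Query overhead).** *For every $p$, kernel, functional and integer $T\ge1$,*

$$R_\dagger(2Td_T)\le8R_{\rm lin}(T).$$

*It suffices to use at most $2d_T$ sites and to query each of them $T$ times.*

The overhead cannot be reduced by allowing a larger constant in the risk.

**Proposition 3 (Tightness).** *For all integers $A,p\ge1$, there is a problem with $\dim\mathcal H=p$ such that, for $T=4Ap$,*

$$R_\dagger(T')\le A\,R_{\rm lin}(T)\quad\Longrightarrow\quad T'\ge\frac{T^2}{128A^3}\ge\frac{Td_T}{32A^2}.$$

Both statements are proved in Appendix A.2. In this example, interpolation is forced to estimate a part of $C\theta$ that is better ignored. The next theorem gives a loss against ridge regression itself.

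**Theorem 4 (Interpolation versus ridge regression).** *There is an absolute constant $c>0$ for which the following hold, with strictly positive definite kernels on finite sets.*

1. *For every sufficiently large $p$ and every $T\ge T_0(p)$, some problem has $R_{\rm ridge}(T)\le2/T$ and $R_\dagger(T)\ge cp/T$.*
2. *For every sufficiently large $T$, some problem with $p=O(T^{2/5})$ has $R_{\rm ridge}(T)\le2/T$ and $R_\dagger(T)\ge cT^{-4/5}$.*

The problems depend on $T$. The proof is in Appendix B.

## 5 Incremental Designs and their Risk

A query sequence orders its distinct sites by first visit. For an ordering, let $S_m$ be the set of the first $m$ sites. At any time $T$ when these are the visited sites, the variance of interpolation is at least $\Lambda(S_m)/T$, however the repetitions were allocated. Define

$$\gamma_p=1-\frac4{\sqrt p}+\frac2p,$$

which is positive for $p\ge12$.

**Theorem 5 (Every ordering is unstable).** *Fix $p\ge12$ and $0<\gamma<\gamma_p$. For all sufficiently large $n$, there are a strictly positive definite kernel on $3n$ points and an $\mathbb R^p$-valued integral $C$ such that every ordering satisfies*

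$$\Big(\prod_{m=n+1}^{2n}\big(1+\Lambda(S_m)\big)\Big)^{1/n}\ge n^\gamma. \tag{4}$$

*For each coordinate of $C$ taken alone, some ordering has $\Lambda(S_m)\le2$ for all $m$.*

The exponent in (4) tends to the largest possible value as $p\to\infty$.

**Proposition 6 (Upper bound for orderings).** *For every strictly positive definite kernel on $N$ points and every integral of any dimension, some ordering satisfies $\frac1N\sum_{m=1}^N\Lambda(S_m)\le N+1$.*

On a finite domain, the instability ends once all sites have been visited. Combining the examples makes it recur indefinitely.

**Corollary 7 (Twelve integrals).** *There are a strictly positive definite kernel on a countable set and an $\mathbb R^{12}$-valued integral with the following property. Along every deterministic query sequence, the risk $r_T$ of interpolating the first $T$ observations, with repetitions averaged, satisfies $\limsup_TTr_T=\infty$. Along a suitable deterministic sequence, ridge regression has risk at most $8/T$ for all $T$.*

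The proofs are in Appendix C. The kernel in Theorem 5 is built from Gaussian basis functions with rapidly decreasing scales, so that $m$ sites essentially fit the first $m$ functions. There are $n^{n+o(n)}$ chains $S_n\subset\dots\subset S_{2n}$ to rule out.

To cover them all, we reveal one basis function at a time and track its effect on every later support. A discounted log-determinant potential lets us combine the effects at all distances $1,\dots,n$. This supplies the factor $\log n$ in the probability exponent that the union bound requires.

## 6 Conclusion

With an optimal fractional design, the interpolation estimator of one functional can be improved by at most the sharp factor $2.22\ldots$. For many functionals it can need quadratically more queries than the best linear estimator. With incremental designs, twelve integrals can already make every ordering unstable.

Our lower bounds use kernels constructed for the purpose and make no claim about Matérn or squared exponential kernels. We also leave open whether the loss of the best fixed design is bounded by a function of $p$ alone, even for $p=2$, and how far the number twelve can be reduced.

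---

# Supplementary Material

## A Fixed Designs: Proofs

### A.1 One functional

For $p=1$, identify $C$ and $Q_w$ with vectors in $\mathcal H$. We use the following *elimination step*. For finitely supported real vectors $w$ and $v\ne0$, the convex piecewise linear function $z\mapsto\|w+zv\|_1$ has a minimizer at which $w_x+zv_x=0$ for some $x\in\operatorname{supp}v$.

Put $\tau=T^{-1/2}$. For $F\subseteq\mathcal X$, define

$$\omega_F(C)=\inf\big\{\|C-Q_w\|+\tau\|w\|_1:\ w\text{ has finite support in }F\big\}.$$

This is a seminorm in $C$. It is bounded by $\|C\|$ and satisfies $\omega_F(\Phi(x))\le\tau$ for $x\in F$. The Hahn–Banach theorem therefore gives $\theta\in\mathcal H$ with

$$\langle\theta,C\rangle=\omega_F(C),\qquad\|\theta\|\le1,\qquad|\theta(x)|\le\tau\quad(x\in F). \tag{5}$$

**Lemma 1 (Refitting).** *Every finite $F$ contains an admissible $S$ with $\|C-P_SC\|^2+\tau^2\Lambda(S)\le\omega_F(C)^2$.*

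*Proof.* Write $\omega=\omega_F(C)$. Among the minimizers, choose $w$ with the smallest support $J$. By the elimination step, the features indexed by $J$ are linearly independent. Let $r=C-Q_w$ and $b=\|r\|$, and take $\theta$ from (5). Then

$$\omega=\langle\theta,r\rangle+\sum_xw_x\theta(x)\le b+\tau\|w\|_1=\omega .$$

Equality forces $r=b\theta$ and $\theta(x)=\tau\operatorname{sign}w_x$ on $J$.

Let $Q_v$ be the projection of $C$ onto the cone generated by $\operatorname{sign}(w_x)\Phi(x)$, $x\in J$. Put $S=\operatorname{supp}v$ and $r'=C-Q_v$. Each nonzero coordinate of $v$ can be perturbed in both directions within the cone. Hence $r'\perp\Phi(x)$ for $x\in S$, which means $v=w^S$.

Let $s=\langle\theta,r'\rangle$. Since $Q_w$ lies in the cone, we have $\|r'\|\le b$ and $\langle r',r'-r\rangle\le0$. It follows that $\|r'\|^2\le bs$ and $0\le s\le b\le\omega$. Moreover, $\tau\|v\|_1=\langle\theta,Q_v\rangle=\omega-s$. Therefore

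$$\|r'\|^2+\tau^2\|v\|_1^2\le\omega s+(\omega-s)^2\le\omega^2.\qquad\square$$

**Proof of Theorem 1.** Let $\omega=\omega_{\mathcal X}(C)$. Taking the infimum over finite $F$ in Lemma 1 gives

$$R_\dagger(T)\le\omega^2\le2R_{\rm lin}(T).$$

*Sequential lower bound.* Take $\theta$ from (5) with $F=\mathcal X$, and let the unknown element be $\sigma\theta$ for a uniform random sign $\sigma$. Any sequential experiment can be simulated from conditionally independent variables $z_t\sim\mathcal N(\sigma\tau,1)$, $t\le T$. To answer the query $x_t$, put $a=\theta(x_t)/\tau\in[-1,1]$ and return $az_t$ plus independent $\mathcal N(0,1-a^2)$ noise.

The statistic $Y=\tau\sum_tz_t\sim\mathcal N(\sigma,1)$ is sufficient for $\sigma$, and the posterior variance of $\sigma$ is $\operatorname{sech}^2Y$. The target is $\sigma\omega$, so $R_\star(T)\ge\omega^2/c_\star$.

*Sharpness.* Take one site, $\mathcal H=\mathbb R$, $\Phi=\tau$ and $C=1$. The experiment is equivalent to one draw from $\mathcal N(\theta,1)$ with $|\theta|\le1$. Both supports give risk one, so $R_\dagger=1$, while $R_{\rm lin}=1/2$. For this bounded normal mean, the uniform prior on $\{-1,1\}$ is least favorable (Casella and Strawderman, 1981). Thus $R_\star=1/c_\star$.

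*Integer allocations.* Given $w\neq0$, draw $T$ sites independently with probabilities $|w_x|/\|w\|_1$, and give each draw the weight $\operatorname{sign}(w_x)\|w\|_1/T$. The resulting $w'$ satisfies $\|w'\|_1=\|w\|_1$ and $\mathbb E\|Q_{w'}-Q_w\|^2\le\tau^2\|w\|_1^2$. Hence $\inf_{|F|\le T}\omega_F(C)\le2\omega$. Apply Lemma 1 to such sets and round the allocation up, which costs at most $T$ further queries. The infimum of the resulting risks is at most $4\omega^2$. $\square$

### A.2 Several functionals

For an allocation $\eta$, write $M=M_\eta$. For subsets of its support, put $\pi(S)=\det K_S\prod_{x\in S}\eta_x$. The standard determinantal identities are

$$\sum_S\pi(S)=\det(I+M),\qquad\sum_S\pi(S)\|(I-P_S)u\|^2=\det(I+M)\,u^\top(I+M)^{-1}u . \tag{6}$$

The first is the expansion in principal minors. The second follows by adjoining $u$ as a feature with allocation one and applying the matrix determinant lemma.

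For admissible $S$ and $x\in S$, the vector $\ell_x$ is orthogonal to the features of $S\setminus x$, and $\|\ell_x\|^2=\det K_{S\setminus x}/\det K_S$. Consequently,

$$\pi(S)\,|C\ell_x|^2\le\eta_x\,\pi(S\setminus x)\,\|C(I-P_{S\setminus x})\|^2. \tag{7}$$

**Proof of Theorem 2.** Fix $w$ and let $r=\|C-Q_w\|^2+\|w\|_1^2/T$. If $Q_w=0$, the empty design has risk at most $r$. Otherwise, put $\eta_x=T|w_x|/\|w\|_1$ and draw $S$ with probability proportional to $\pi(S)$. It is admissible almost surely. Replacing $\eta$ by $z\eta$ in (6) and differentiating at $z=1$ gives $\mathbb E|S|\le d_T$.

Let $X$ have rows $\sqrt{\eta_x}\,\Phi(x)^\top$. Since $X(I+X^\top X)^{-1}X^\top\preceq I$, identity (6) gives

$$\mathbb E\|Q_w(I-P_S)\|_F^2=\operatorname{Tr}\big(Q_w(I+M)^{-1}Q_w^\top\big)\le\sum_x\frac{|w_x|^2}{\eta_x}=\frac{\|w\|_1^2}T .$$

Thus $\mathbb E\|C(I-P_S)\|^2\le2r$. Summing (7) over $S$ and $x$ yields

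$$\mathbb E\sum_{x\in S}|C\ell_x|^2/T\le\mathbb E\|C(I-P_S)\|^2\le2r .$$

With $T$ queries at each site, the risk $r(S)$ therefore has mean at most $4r$. Some outcome satisfies $r(S)/(4r)+|S|/d_T\le2$, so $r(S)\le8r$ and $|S|\le2d_T$. Take the infimum over $w$. $\square$

**Proof of Proposition 3.** Let the features be the standard basis of $\mathbb R^p$. Put $u=p^{-1/2}(1,\dots,1)^\top$, $\varepsilon^2=1/(4A)$ and

$$C=uu^\top+\varepsilon(I-uu^\top).$$

The weights $w_x=u/\sqrt p$ have $Q_w=uu^\top$, so $R_{\rm lin}(T)\le\varepsilon^2+p/T=1/(2A)$.

Interpolation on $S$ has squared bias at least $1-|S|/p$, and $\Lambda(S)\ge\varepsilon^2|S|^2$. A risk of at most $1/2$ therefore requires $|S|\ge p/2$ and $T'\ge\varepsilon^2p^2/2=T^2/(128A^3)$. The last inequality of the statement follows from $d_T\le p$. $\square$

## B Gaussian Constructions: Proofs

### B.1 The kernels

Let $\mathcal X=\{1,\dots,3n\}$, and let $G$ be a $3n\times3n$ matrix of independent standard Gaussians. We regard its columns $g_j$ as functions on $\mathcal X$, and weights as $3n\times p$ matrices. Almost surely, every square submatrix of $G$ is invertible.

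For decreasing positive scales $s_j$ and *moments* $\mu_j\in\mathbb R^p$, define

$$\mathcal H=\mathbb R^{3n},\qquad\Phi(x)=\big(s_jg_j(x)\big)_j,\qquad C\theta=\sum_js_j\theta_j\mu_j. \tag{8}$$

The kernel is strictly positive definite. The next lemma is an elementary form of the flat limit of kernel interpolation (Driscoll and Fornberg, 2002).

**Lemma 2 (Flat limit).** *Fix $G$, the moments and a set $S$ of size $m$. Suppose that $s_j/s_m\to0$ for every $j>m$. Then $w^S$ converges to the unique matrix $W^S$ supported on $S$ with $(W^S)^\top g_j=\mu_j$ for $j\le m$.*

*Proof.* The interpolant of fixed data is $\sum_jb_jg_j$, where $b$ minimizes $\sum_jb_j^2/s_j^2$ subject to fitting the data. Comparing with the solution supported on $j\le m$ gives $b_j=O(s_j/s_m)$ for $j>m$. Hence $b$ converges to that solution. The estimate is $\sum_jb_j\mu_j$. $\square$

We use Kashin's theorem in the following form (Kashin, 1977; Szarek, 1978). There is an absolute $c_0>0$ such that, with probability tending to one, all vectors in a uniformly random $2n$-dimensional subspace of $\mathbb R^{3n}$ satisfy $\|v\|_1^2\ge c_0n|v|^2$. Apply this to $\{g_1,\dots,g_n\}^\perp$, one column at a time. Minkowski's inequality then gives

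$$\|Z\|_1^2\ge c_0n\|Z\|_F^2\quad\text{for all }Z\in\mathbb R^{3n\times p}\text{ with }Z^\top g_1=\dots=Z^\top g_n=0. \tag{9}$$

### B.2 Proof of Theorem 4

Let $n=k^2$, and let $p$ be either $k$ or $n$. In (8), take

$$s_j=\frac{\delta^{(j-2n)_+}}{4\sqrt n},\qquad0<\delta<1.$$

For $l\le p$, let $\mu_{n+l}$ be $(48p)^{-1/2}$ times the $l$th standard basis vector. Set all other moments to zero.

For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). So with probability tending to one, $\|G\|\le4\sqrt n$, and the first $2n$ columns have smallest singular value at least $\sqrt n/4$. In particular, $\|\Phi(x)\|\le1$.

*Ridge regression.* Let $w$ have minimal Frobenius norm subject to matching the first $2n$ moments. Then $\|w\|_F^2\le1/(3n)$, so $\|w\|_1\le1$. Also $\|C-Q_w\|_F=O(\delta)$. By (3), $R_{\rm ridge}(T)\le2/T$ once $\delta$ is small enough.

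*Large supports.* Fix $S$ with $m=|S|\ge2n$. Split the target indices $n+1,\dots,n+p$ into groups of size $k$. For a group $L$, let $U$ be an orthonormal basis of the subspace of $\mathbb R^S$ orthogonal to all $g_j$ with $j\le m$ and $j\notin L$.

The matrix $\Gamma=G_{S,L}^\top U$ is $k\times k$ standard Gaussian. The columns of $W^S$ belonging to $L$ equal $(48p)^{-1/2}U\Gamma^{-1}$. By Cauchy–Schwarz and Chernoff's bound,

$$\|\Gamma^{-1}\|_F^2\ge n/\|\Gamma\|_F^2,\qquad\mathbb P\big(\|\Gamma\|_F^2>20n\big)\le2^{n/2}e^{-5n}.$$

There are at most $n8^n$ pairs $(S,L)$. With probability tending to one, all these supports therefore satisfy $\|W^S\|_F^2\ge1/(960k)$. By (9) and Lemma 2, for small $\delta$,

$$\Lambda(S)\ge c_0k/1000\qquad\text{whenever }|S|\ge2n. \tag{10}$$

*Small supports.* If $|S|<2n$, enlarge $S$ to a set of size $2n-1$. There is a unit vector $\theta$, supported on the first $2n$ coordinates, that is orthogonal to all features of the enlarged set. Up to sign, it is uniform on the sphere and does not depend on $\delta$. Let $B$ be the sum of its squared target coordinates. Then

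$$\|C(I-P_S)\|^2\ge|C\theta|^2=B/(768pn). \tag{11}$$

For part 1, take $p=k$. Almost surely, $B>0$ for each of the finitely many sets. Fix a $G$ with this property and all those above. For sufficiently large $T$, the right side of (11) exceeds $p/T$. Choose $\delta$ after $T$, and combine this with (10).

For part 2, take $p=n$. Now $B\sim\mathrm{Beta}(n/2,n/2)$, and Chernoff's bound gives $\mathbb P(B\le\varepsilon)\le(4\varepsilon)^{n/2}$. A union bound over $8^n$ sets shows that $B\ge1/400$ for all of them, with probability tending to one. Thus

$$R_\dagger(T)\ge c'\min\{k^{-4},k/T\}$$

for an absolute $c'>0$. Take $k=\lceil T^{1/5}\rceil$. $\square$

## C Incremental Designs: Proofs

In C.1–C.4, $p$ is fixed and $n\to\infty$. All error terms are uniform over orderings.

### C.1 The construction

In (8), take $s_j=\delta^j$ and $\mu_j=(w^*)^\top g_j$, where

$$w_x^*=\frac1{3n\sqrt p}\,(1,z_x,\dots,z_x^{p-1})^\top,\qquad z_x=\frac x{3n}.$$

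Then $C=Q_{w^*}$ is an integral, and $\|\Phi(x)\|\le1$ for small $\delta$. For large $n$ and some $c_p>0$, every set $J$ of $n$ points satisfies

$$\det\sum_{x\in J}w^*_x(w^*_x)^\top\ge c_pn^{-p}. \tag{12}$$

To see this, form $2p$ consecutive groups of $\lfloor n/(2p)\rfloor$ points of $J$, and choose one point from every second group. The chosen $z_x$ are at least $1/(12p)$ apart. Each of the $\Omega(n^p)$ choices contributes a squared Vandermonde minor of size $\Omega(n^{-2p})$ to the Cauchy–Binet formula.

Fix an ordering that does not depend on $G$. For $n\le j\le m\le2n$, let

$$\mathcal N_{j,m}=\{v\in\mathbb R^{3n}:\operatorname{supp}v\subseteq S_m,\ v\perp g_1,\dots,g_j\}.$$

This space has dimension $m-j$. Consider the matrices $Z$ that equal $-w^*$ outside $S_m$ and satisfy $Z^\top g_i=0$ for $i\le j$. Let $Z_{j,m}$ be the unique one whose columns are orthogonal to $\mathcal N_{j,m}$, and put $V_{j,m}=Z_{j,m}^\top Z_{j,m}$. Then

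$$Z_{m,m}=W^{S_m}-w^*,\qquad\det V_{j,2n}\ge c_pn^{-p}, \tag{13}$$

where the inequality follows from (12) applied to the complement of $S_{2n}$.

**Revealing one function.** Fix $n\le j<2n$, put $h=2n-j$, and condition on $g_1,\dots,g_j$. Abbreviate the index $(j,j+t)$ by $t$. Choose orthonormal vectors $v_1,\dots,v_h$ with $\mathcal N_t=\operatorname{span}(v_1,\dots,v_t)$.

The columns of $Z_{t-1}-Z_t$ lie in $\mathcal N_t$ and are orthogonal to $\mathcal N_{t-1}$. Hence $Z_{t-1}-Z_t=v_ta_t^\top$ for some $a_t\in\mathbb R^p$. Put

$$\xi_t=v_t^\top g_{j+1},\qquad\beta_t=Z_t^\top g_{j+1},\qquad u_t=\sum_{i\le t}\xi_i^2 .$$

The $\xi_t$ are independent standard Gaussians, independent of $\beta_h\sim\mathcal N(0,V_h)$. For $1\le t\le h$,

$$V_{t-1}=V_t+a_ta_t^\top,\qquad\beta_{t-1}=\beta_t+\xi_ta_t,\qquad V_{j+1,j+t}=V_t+\frac{\beta_t\beta_t^\top}{u_t}. \tag{14}$$

The last identity holds because $Z_{j+1,j+t}=Z_t-\big(\sum_{i\le t}\xi_iv_i\big)\beta_t^\top/u_t$.

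### C.2 A discounted potential

Let $\alpha=p^{-1/2}$ and $\rho_t=(1+\alpha/t)^{-1}$. For each $j$, define

$$D_{j,2n}=V_{j,2n},\qquad D_{j,m-1}=\rho_{m-j}D_{j,m}+V_{j,m-1}-V_{j,m}\quad(j<m\le2n). \tag{15}$$

By induction, $0\prec D_{j,m}\preceq V_{j,m}$. In the abbreviated notation, the *gain* at step $j$ is

$$F_j=\sum_{t=1}^hf_t,\qquad f_t=\log\big(1+\beta_t^\top D_t^{-1}\beta_t/u_t\big)\ge0 .$$

**Lemma 3 (Growth of the potential).** *Almost surely,*

$$\sum_{m=j+1}^{2n}\log\frac{\det D_{j+1,m}}{\det D_{j,m}}\ge(1-\alpha)F_j-\alpha p(1+\log n).$$

*Proof.* Put $b_t=\beta_t/\sqrt{u_t}$ and $\tilde D_t=D_t+b_tb_t^\top$. Then

$$\log\frac{\det\tilde D_t}{\det D_t}=f_t,\qquad b_t^\top\tilde D_t^{-1}b_t=1-e^{-f_t}\le f_t .$$

For $2\le t\le h$, let $\Delta_t=V_{j+1,j+t-1}-V_{j+1,j+t}\succeq0$. Define $D'_h=\tilde D_h$ and $D'_{t-1}=\rho_tD'_t+\Delta_t$. Equations (14) and (15) give

$$\tilde D_{t-1}=\rho_t\tilde D_t+(1-\rho_t)b_tb_t^\top+\Delta_t .$$

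In particular, $\tilde D_t\succeq D'_t\succ0$.

If $A\succeq B\succ0$ and $\Delta\succeq0$, then $\det(A+\Delta)/\det(B+\Delta)\le\det A/\det B$. This follows from $\Delta^{1/2}A^{-1}\Delta^{1/2}\preceq\Delta^{1/2}B^{-1}\Delta^{1/2}$. Hence the numbers $\psi_t=\log(\det\tilde D_t/\det D'_t)$ satisfy $\psi_h=0$ and

$$\psi_{t-1}\le\psi_t+\log\Big(1+\frac\alpha t\,b_t^\top\tilde D_t^{-1}b_t\Big)\le\psi_t+\frac\alpha tf_t .$$

Summing gives $\sum_{t=1}^h\psi_t\le\alpha F_j$, and therefore

$$\sum_{t=1}^h\log\frac{\det D'_t}{\det D_t}\ge(1-\alpha)F_j.$$

The matrices $D_t^+=D_{j+1,j+t}$ satisfy $D_h^+=D'_h$ and $D^+_{t-1}=\rho_{t-1}D_t^++\Delta_t$. Downward induction gives $D_t^+\succeq\rho_tD'_t$. Replacing $D'_t$ by $D_t^+$ thus costs at most $p\sum_{t\le h}\alpha/t\le\alpha p(1+\log n)$. $\square$

### C.3 The gain is rarely small

**Lemma 4 (Laplace transform).** *Uniformly in $j$ and in the conditioning,*

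$$\mathbb E\big[e^{-\alpha F_j/2}\mid g_1,\dots,g_j\big]\le h^{-\alpha p/2}\,n^{o(1)}.$$

*Proof.* All expectations below are conditional on $g_1,\dots,g_j$. Write $q_t=\beta_t^\top D_t^{-1}\beta_t$.

*Step 1: a Gaussian integral.* Given deterministic $\lambda_t\ge0$, put $y_h=1$ and $y_{t-1}=\max\{1,\rho_t(y_t+\lambda_t)\}$. We claim that

$$\mathbb E\exp\Big(-\frac12\sum_t\lambda_tq_t\Big)\le\prod_t(1+\lambda_t/y_t)^{-p/2}. \tag{16}$$

Tilt the law by the factors on the left in the order $t=h,h-1,\dots,1$. After the factors with index above $t$ have been included, $\beta_t$ is a centered Gaussian with some covariance $\Sigma_t$. The next factor has mean $\det(I+\lambda_tD_t^{-1}\Sigma_t)^{-1/2}$. Since $\xi_t$ is independent of $\beta_t,\dots,\beta_h$,

$$\Sigma_h=D_h,\qquad\Sigma_{t-1}=(\Sigma_t^{-1}+\lambda_tD_t^{-1})^{-1}+a_ta_t^\top .$$

If $\Sigma_t\succeq D_t/y_t$, then

$$\Sigma_{t-1}\succeq\frac{D_t}{y_t+\lambda_t}+a_ta_t^\top\succeq\frac{\rho_tD_t+a_ta_t^\top}{y_{t-1}}=\frac{D_{t-1}}{y_{t-1}}.$$

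So $\Sigma_t\succeq D_t/y_t$ for all $t$, which proves (16).

*Step 2: removing the logarithms.* Let $t_0=\lceil\log^4n\rceil$ and $\varepsilon=(\log n)^{-1/2}$. If $h\le t_0$, the lemma follows from $F_j\ge0$, so assume $h>t_0$. Call an event *negligible* if its probability decays faster than every power of $n$.

Since $\mathbb P(u_t>(1+\varepsilon)t)\le e^{-\varepsilon^2t/8}$, outside a negligible event we have

$$e^{-\alpha F_j/2}\le\prod_{t=t_0}^h\Big(1+\frac{q_t}{(1+\varepsilon)t}\Big)^{-\alpha/2}=\mathbb E_\zeta\exp\Big(-\frac12\sum_t\lambda_tq_t\Big). \tag{17}$$

Here the $\zeta_t$ are auxiliary independent Gamma variables with shape $\alpha/2$ and scale one. We set $\lambda_t=2\zeta_t/((1+\varepsilon)t)$ for $t\ge t_0$, and $\lambda_t=0$ otherwise.

*Step 3: the auxiliary variables.* For $|z|\le1/2$, we have $\log\mathbb Ee^{z(\zeta_t-\alpha/2)}\le\alpha z^2/2$. Chernoff's bound with multiplier $\pm\sqrt{t_0}$ gives, for each interval $I\subseteq[t_0,h]$,

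$$\mathbb P\Big(\Big|\sum_{t\in I}(\lambda_t-\mathbb E\lambda_t)\Big|>\varepsilon\Big)\le2e^{4-\varepsilon\sqrt{t_0}}.$$

Outside a negligible event, all these deviations are at most $\varepsilon$. Suppose that this is the case.

The definition of $y_t$ implies

$$y_{t-1}-1\le\big(y_t-1+\lambda_t-\alpha/t\big)_+ .$$

Iterating bounds $y_t-1$ by the largest sum of $\lambda_i-\alpha/i$ over a possibly empty interval. Since $\mathbb E\lambda_i\le\alpha/i$, we obtain $y_t\le1+\varepsilon$. Also $\lambda_t\le2\varepsilon$ for large $n$. Therefore

$$\sum_t\log(1+\lambda_t/y_t)\ge(1-O(\varepsilon))\sum_t\lambda_t\ge\alpha\log h-o(\log n).$$

Take expectations in (17), and apply (16) conditionally on $\zeta$. All integrands are at most one, so the two negligible events contribute $o(n^{-\alpha p/2})$. $\square$

### C.4 Proof of Theorem 5

Applying Lemma 4 successively gives

$$\mathbb E\exp\Big(-\frac\alpha2\sum_{j=n}^{2n-1}F_j\Big)\le(n!)^{-\alpha p/2}\,n^{o(n)}.$$

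The gains depend on the ordering only through the chain $S_n\subset\dots\subset S_{2n}$. There are at most $8^n(2n)^n=n^{n+o(n)}$ such chains. By Markov's inequality and a union bound, with probability tending to one, every ordering satisfies

$$\sum_{j=n}^{2n-1}F_j\ge\big(p-2/\alpha-o(1)\big)\,n\log n. \tag{18}$$

Fix a $G$ for which both (9) and (18) hold.

Sum Lemma 3 over $j$. Its left side telescopes to $\sum_{m=n+1}^{2n}\log(\det D_{m,m}/\det D_{n,m})$. By (15), $D_{n,n+t}\succeq(t/n)^\alpha V_{n,2n}$. Together with (13), this gives

$$\sum_{m=n+1}^{2n}\log\det(nD_{n,m})\ge-O(n).$$

Since $D_{m,m}\preceq V_{m,m}$, we conclude that

$$\frac1{np}\sum_{m=n+1}^{2n}\log\det(nV_{m,m})\ge\Big((1-\alpha)\Big(1-\frac2{\alpha p}\Big)-\alpha-o(1)\Big)\log n=(\gamma_p-o(1))\log n .$$

By (13), (9) and the inequality of arithmetic and geometric means,

$$2\big(1+\|W^{S_m}\|_1^2\big)\ge\|Z_{m,m}\|_1^2\ge c_0\,n\operatorname{Tr}V_{m,m}\ge c_0\det(nV_{m,m})^{1/p}.$$

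For large $n$, the limiting weights therefore satisfy (4) with strict inequality. There are finitely many supports, so Lemma 2 gives (4) for all sufficiently small $\delta$.

For a single coordinate of $C$, start from its weights on all of $\mathcal X$, whose $\ell_1$ norm is at most one. Suppose that weights on $S_{m+1}$ match the first $m+1$ moments. Choose $v\ne0$ supported on $S_{m+1}$ and orthogonal to $g_1,\dots,g_m$. The elimination step of Appendix A.1 removes a site, preserves the first $m$ moments and does not increase the $\ell_1$ norm.

Repeating this produces an ordering with $\|W^{S_m}\|_1\le1$ for all $m$. By Lemma 2, $\Lambda(S_m)\le2$ for small $\delta$. $\square$

### C.5 Proofs of Proposition 6 and Corollary 7

**Proof of Proposition 6.** Write $C=Q_w$, and put $\eta_x=(|w_x|+1/N)/2$. Then $\sum_x\eta_x\le1$. The operator $M=M_\eta$ is invertible on the $N$-dimensional space $\mathcal H$, and

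$$\operatorname{Tr}(CM^{-1}C^\top)=\sum_x|w_x|^2/\eta_x\le2 .$$

Let $(\lambda_i,v_i)$ be the eigenpairs of $M$. Let $e_m$ be the $m$th elementary symmetric polynomial of the eigenvalues, and let $e_m^{(i)}$ omit $\lambda_i$. Replace $\eta$ by $z\eta$ in (6) and compare coefficients of $z$. This gives $\sum_{|S|=m}\pi(S)=e_m$ and

$$\sum_{|S|=m-1}\pi(S)\|C(I-P_S)\|_F^2=\sum_i|Cv_i|^2e^{(i)}_{m-1}\le e_m\sum_i\frac{|Cv_i|^2}{\lambda_i}\le2e_m .$$

Let $\pi_m$ be the law on $m$-element sets proportional to $\pi$. By (7) and Cauchy–Schwarz, $\mathbb E_{\pi_m}\Lambda(S)\le2m$.

Borcea et al. (2009) prove that determinantal measures with a positive contraction as kernel are strongly Rayleigh. They also prove that a strongly Rayleigh measure conditioned on size $m$ is stochastically dominated, under inclusion, by the same measure conditioned on size $m+1$, provided both sizes have positive probability. These results apply to the normalized $\pi$.

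The laws $\pi_m$ can therefore be coupled into a random chain $S_1\subset\dots\subset S_N$. It satisfies $\mathbb E\sum_m\Lambda(S_m)\le N(N+1)$, so some outcome has the required property. $\square$

**Proof of Corollary 7.** Fix $0<\gamma<\gamma_{12}$. Take examples $(\mathcal X_k,\mathcal H_k,C_k)$ from Theorem 5 with sizes $n_k$ such that $4^{-k}n_k^\gamma\to\infty$. On the disjoint union of the domains, use the orthogonal sum of the spaces and the integral $C=\sum_{k\ge1}2^{-k}C_k$.

Suppose first that a query sequence never visits some $x\in\mathcal X_k$. The features of that block are linearly independent and $w^*_x\ne0$. Hence the bias stays bounded away from zero, and $Tr_T\to\infty$.

Otherwise, the sequence orders every block. Interpolation acts separately on orthogonal blocks. By (4), for each $k$ there is a time $T\ge n_k$ with $Tr_T\ge4^{-k}(n_k^\gamma-1)$. Again $\limsup_TTr_T=\infty$.

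For ridge regression, write $C=Q_w$ and sample $2^i$ sites with probabilities $|w_x|/\|w\|_1$. Give each draw the weight $2^{-i}\|w\|_1w_x/|w_x|$. The variance and the expected squared Frobenius bias are each at most $2^{-i}$.

For each $i\ge0$, fix an outcome that satisfies both bounds, and concatenate the resulting lists. The first $T$ queries contain a complete list of length at least $T/4$. Ridge regression minimizes the sum of the variance and the squared Frobenius bias, so its risk is at most $8/T$. $\square$
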